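# How Much Exploration Does Optimal Policy Evaluation Need? A Sharp Threshold in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the optimal value in an online experiment are usually justified by forcing the bandit algorithm to explore. The DREAM method of Shen, Cai and Song requires a clipping rate above $t^{-1/2}$. We determine how much exploration is needed for inference that is uniformly valid over two-armed linear contextual bandits with margin exponent $\gamma$. If an algorithm may leave the greedy action $B$ times on average in $T$ rounds, the minimax error has exact order $T^{-1/2}+B^{-(1+\gamma)/2}$. Uniform root-$T$ Wald inference is possible if and only if $B/T^{1/(1+\gamma)}\to\infty$, and the oracle variance is then attained. For uniform inference, the boundary $t^{-1/2}$ is therefore correct when $\gamma=1$, too low when $\gamma<1$, and unnecessarily high when $\gamma>1$. The lower bound covers every algorithm and estimator. The upper bound has no logarithmic factor and assumes no covariate diversity. For contexts spread over a convex body, we also find the exact order of the error after a randomized burn-in. Root-$T$ accuracy takes a burn-in of order $T^{1/2}$ on a cube, but only $T^{2/(d+2)}$ on a ball, where $d$ is the number of regressors.

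## 1 Introduction

An adaptive trial explores whenever it gives a patient a treatment that its current estimates rank second. These assignments are the hardest to justify, and their number is a natural measure of the burden of the trial. Investigators also want to report the mean outcome of the best treatment rule, known as the optimal value, together with a confidence interval.

Shen et al. (2024) connected the two concerns. They defined the *probability of exploration*, bounded it from above for standard algorithms, and proposed doubly robust interval estimation (DREAM) for the optimal value. Their limit theorem concerns a fixed data-generating distribution. It assumes a margin condition with an arbitrary exponent and a clipping rate $p_t$ with $tp_t^2\to\infty$. We ask how small the probability of exploration can be if one sample size is to make the interval reliable over the whole model.

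### 1.1 Related Works and Challenges

Three difficulties separate this question from earlier work. First, the optimal value behaves differently from a treatment effect. Simchi-Levi and Wang (2023) and Ma et al. (2026) established sharp trade-offs between regret and inference for linear functionals of the reward function. The optimal value is nonlinear, and low regret helps in estimating it, because the average reward is then close to the target. The relevant resource is thus exploration itself. The obstruction of Hirano and Porter (2012) is also different, since it comes from ties, which the margin condition excludes.

Second, a limit on exploration is not a limit on information. Greedy rounds are informative, and under covariate diversity they suffice for learning (Kannan et al., 2018; Bastani et al., 2021). Without diversity, greedy and mildly optimistic rules can abandon a good action (Banihashem et al., 2023; Slivkins et al., 2025), and Kannan et al. (2018) gave lower bounds on the warm start that the greedy rule needs. These results concern specified rules. A general algorithm can time its explorations so as to steer the regression estimates, and so obtain further observations as greedy steps. Wang and Huang (2018) gave a logarithmic lower bound for a related cost, the compensation paid to myopic agents, in bandits without contexts.

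Third, the usual error bounds for adaptive regression lose a logarithm, and this loss is real for general designs (Lai and Wei, 1982). Likewise, the guarantee of Lee and Oh (2025) for mostly greedy linear bandits uses more than logarithmically many exploratory rounds. An exact threshold requires removing this loss.

The closest inferential results give sufficient conditions. Chen et al. (2021) used $t\epsilon_t^2\to\infty$ for $\epsilon$-greedy sampling. Bibaut et al. (2021) and Zhan et al. (2021) evaluated a fixed policy with propensities decaying no faster than $t^{-1/2}$. Duan et al. (2024) used the mean reward to infer the optimal value, and dispensed with exploration under covariate diversity. Whitehouse et al. (2026), building on Luedtke and van der Laan (2016), allowed propensities of order $t^{-\alpha}$ for every $\alpha<1$ and assumed no margin. Their target is a contrast with a baseline policy, and their analysis is pointwise and on the scale $T^{-(1-\alpha)/2}$. We know of no earlier necessary and sufficient amount of exploration for uniform root-$T$ inference on the optimal value.

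### 1.2 Our Contributions

**First, we prove a lower bound for all algorithms.** With $B$ expected explorations, no estimator has worst-case error of smaller order than $B^{-(1+\gamma)/2}$. This remains true if upper confidence bound steps with a bounded multiplier are not counted.

**Second, we match the bound up to a constant.** A randomized burn-in followed by greedy decisions is optimal. The proof rests on a tail bound for ridge regression whose logarithm involves the number of mistakes instead of the horizon. The two bounds give the threshold $T^{1/(1+\gamma)}$.

**Third, we show how the shape of the context support changes the required burn-in.** For convex supports, the rate is determined by the probability of a thin cap.

Section 2 formulates the problem and Section 3 describes the procedure. Section 4 states the main results, Section 5 treats convex supports, and Section 6 discusses regret and scope. All proofs are in the appendix.

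## 2 Problem Formulation

### 2.1 Framework

The contexts $x_t\in\mathbb R^d$, $d\ge2$, are i.i.d. from $P_{\mathcal X}$ and have first coordinate one. After seeing $x_t$ and the history $\mathcal H_{t-1}$, a possibly randomized algorithm selects $a_t\in\{0,1\}$ and receives
$$r_t=\mu(x_t,a_t)+e_t(a_t),\qquad \mu(x,a)=x^\top\beta(a).$$
The pairs $(e_t(0),e_t(1))$ are i.i.d., centered, and independent of the contexts. Write
$$\Delta(x)=\mu(x,1)-\mu(x,0),\qquad \pi^*(x)=\mathbb I\{\Delta(x)>0\},\qquad F(u)=\Pr\{|\Delta(x)|\le u\}.$$
Let $r_t^*$ be the reward that $\pi^*$ would receive in round $t$. The target is $V^*=\mathbb Er_t^*$, and the oracle variance is $\sigma_*^2=\mathrm{Var}(r_t^*)$. This is the variance in Theorem 3 of Shen et al. (2024) when the limiting probability of exploration is zero.

### 2.2 Bandit Algorithms

Fix $\omega>0$. The ridge estimator for action $a$ is
$$\widehat\beta_t(a)=G_t(a)^{-1}\sum_{i\le t:\,a_i=a}x_ir_i,\qquad G_t(a)=\omega I+\sum_{i\le t:\,a_i=a}x_ix_i^\top .$$
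Put $\widehat\mu_t(x,a)=x^\top\widehat\beta_t(a)$ and $\widehat\sigma_t(x,a)^2=x^\top G_t(a)^{-1}x$.

**Greedy.** This rule plays $\widehat\pi_t(x_t)=\mathbb I\{\widehat\mu_{t-1}(x_t,1)>\widehat\mu_{t-1}(x_t,0)\}$.

**$\epsilon$-Greedy (EG).** This rule tosses a fair coin with probability $\epsilon_t$ and is otherwise greedy.

**Upper confidence bound (UCB).** This rule maximizes $\widehat\mu_{t-1}(x_t,a)+c_t\widehat\sigma_{t-1}(x_t,a)$. Shen et al. (2024) take $c_t$ non-increasing, and hence bounded.

### 2.3 Probability of Exploration

Let $\kappa_t=\Pr\{a_t\ne\widehat\pi_t(x_t)\}$ be the probability of exploration, averaged over the context. An algorithm has **budget $B$** on a model if $\sum_{t\le T}\kappa_t\le B$ for every instance in the model. We always take $B\ge1$.

The lower bound needs only a weaker restriction. Fix a constant $\bar c\ge0$, and call round $t$ an **override** if
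$$\widehat\mu_{t-1}(x_t,a_t)+\bar c\,\widehat\sigma_{t-1}(x_t,a_t)<\widehat\mu_{t-1}(x_t,1-a_t).$$
Every override is an exploration. UCB with $c_t\le\bar c$ makes no overrides.

## 3 Interval Estimation after a Burn-in

With $\widehat m_t=\widehat\mu_{t-1}\{x_t,\widehat\pi_t(x_t)\}$, the DREAM estimator under EG averages the scores
$$\psi_t=\frac{\mathbb I\{a_t=\widehat\pi_t(x_t)\}}{1-\epsilon_t/2}(r_t-\widehat m_t)+\widehat m_t. \tag{1}$$
We place all exploration at the start and average over the remaining rounds, in which $\epsilon_t=0$ and $\psi_t=r_t$.

> **Algorithm 1** (burn-in of integer length $B\le T/2$).
>
> 1. For $t\le B$, choose $a_t$ by a fair coin.
> 2. For $t>B$, play $\widehat\pi_t(x_t)$, updating the ridge estimators in every round.
> 3. Let $\widehat V_T$ and $\widehat\tau_T$ be the sample mean and standard deviation of $r_{B+1},\dots,r_T$.
> 4. Report the Wald interval centered at $\widehat V_T$ with standard error $\widehat\tau_T/\sqrt T$.

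This algorithm has budget $B$. We say that a sequence of algorithms and statistics $(\widehat V_T,\widehat\tau_T)$ gives **uniform Wald inference** on a model $\mathcal M$ if, for some constant $\tau$,
$$\sup_{\mathcal M}\sup_z\left|\Pr\{\sqrt T(\widehat V_T-V^*)/\widehat\tau_T\le z\}-\Phi(z)\right|\to0,\qquad \inf_{\mathcal M}\Pr(0<\widehat\tau_T\le\tau)\to1 .$$

## 4 Theoretical Results

**Assumption 4.1** (Boundedness). We have $\|x\|\le L$, $\mathbb E(xx^\top)\succeq\lambda I$ and $\|\beta(a)\|\le S$, and each $e_t(a)$ is $\sigma$-subgaussian.

**Assumption 4.2** (Margin condition). $F(u)\le Mu^\gamma$ for all $u>0$, where $\gamma>0$.

Let $\mathcal M_\gamma$ be the set of instances satisfying both assumptions. For $0<s\le\sigma$, let $\mathcal M_\gamma(s)$ be its subset with $\mathcal N(0,s^2)$ noise. So that the model contains our examples, we take $L\ge3$, $S\ge L+1$, $M\ge2^\gamma$, and $\lambda>0$ small enough in terms of $d$.

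Constants $c,C>0$ may depend on $d,L,\lambda,S,M,\gamma,\sigma,s,\omega,\bar c$ and on their subscripts. They never depend on $T$, $B$, the instance or the algorithm. For a random variable $Y$, write $\|Y\|_\nu=(\mathbb E|Y|^\nu)^{1/\nu}$.

### 4.1 Bounding the Exploration from Below

The hard instances describe a treatment that harms everyone except possibly a rare subgroup. Let $b_1,\dots,b_d$ be the standard basis, and set
$$v_0=b_1,\quad v_1=b_1+b_2,\quad v_2=b_1+2b_2,\quad v_j=b_1+b_2+b_j\ \ (3\le j\le d).$$
Under $P_{p,y}$, the context is $v_0$ with probability $p\le1/2$ and is otherwise uniform on the basis $v_1,\dots,v_d$. The noise is $\mathcal N(0,s^2)$, and
$$\beta(0)=0,\qquad\beta(1)=yb_1-b_2,\qquad |y|\le1/4 .$$
Thus $\Delta(v_0)=y$, $\Delta(v_j)\le y-1$ for $j\ge1$, and $V^*=p\max(y,0)$. The instance lies in $\mathcal M_\gamma(s)$ whenever $p\le|y|^\gamma$.

Placing mass $h^\gamma$ at gap $h$ is standard under margin conditions (Audibert and Tsybakov, 2007). The new step is to limit the information that an arbitrary algorithm can obtain from its uncounted rounds. Let $N_T(1)$ be the number of pulls of action 1.

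**Lemma 4.1** (Few overrides imply few observations). *There is $q(s)>0$, with $q(s)\to1$ as $s\to0$, such that for every $\delta>0$ there are constants $K,p_0>0$ with the following property. If $p\le p_0$, $y\le0$, and an algorithm makes at most $B$ overrides in expectation under $P_{p,y}$, then*
$$P_{p,y}\{N_T(1)\le KB\}\ge q(s)-\delta .$$

The probability $q(s)$ cannot be replaced by one, since a very unlucky first reward can lock the greedy rule onto action 1.

**Theorem 1** (Lower bound). *For every $\delta>0$ there is $c_\delta>0$ such that the following holds. If an algorithm makes at most $B$ overrides in expectation on each instance of $\mathcal M_\gamma(s)$, then every interval $\mathcal I$ computed from its data satisfies*
$$\sup_{\mathcal M_\gamma(s)}\Pr(V^*\notin\mathcal I)+\sup_{\mathcal M_\gamma(s)}\Pr\left\{|\mathcal I|\ge c_\delta B^{-(1+\gamma)/2}\right\}\ge q(s)-\delta .$$

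The bound does not involve $T$, so further greedy rounds cannot make up for a small budget.

### 4.2 The Online Ridge Estimator after a Burn-in

Let $G_t=\mathrm{diag}\{G_t(0),G_t(1)\}$, and let $\xi_t\in\mathbb R^{2d}$ stack the errors $\widehat\beta_t(a)-\beta(a)$. Put
$$Q_t=\xi_t^\top G_t\xi_t,\qquad J_t=\sum_{i\le t}\mathbb I\{a_i\ne\pi^*(x_i)\}.$$

**Lemma 4.2** (Tail bound in terms of mistakes). *Suppose Assumption 4.1 holds. Fix $t\ge1$ and $b\ge1$, and let $\rho_t=(3+J_t/b)\{1+b/\lambda_{\min}(G_t)\}$. For every algorithm and every $z>0$,*
$$\Pr\{Q_t>C(\log\rho_t+z)\}\le\exp(-z),$$
*where $C$ does not depend on $t$ or $b$.*

The choice $b=1$ recovers the usual $\log t$ bound. After a burn-in, the choice $b=B$ loses nothing until the number of mistakes exceeds order $B$. Beyond that time we use a different mechanism: the greedy policy is nearly as good as the policies that generated its data, and the losses over successive doublings of time are summable.

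Define the conditional regret $R_t=V^*-\mathbb E(r_t\mid\mathcal H_{t-1})$. Let $t_k=2^kB$, and let $\bar R_k$ be the average of $R_t$ over $t_k<t\le t_{k+1}$.

**Theorem 2** (Greedy decisions after a burn-in). *Suppose Assumption 4.1 holds and, for some $0<p\le1$,*
$$F(u)\le p\,(u\sqrt B)^\gamma\quad\text{for all }u\ge B^{-1/2}. \tag{2}$$
*If Algorithm 1 is run indefinitely, then $\sup_{k\ge0}\|\bar R_k\|_\nu\le C_\nu\,pB^{-1/2}$ for every $\nu\ge1$. In particular, on $\mathcal M_\gamma$,*
$$\sum_{t=B+1}^T\mathbb ER_t\le CTB^{-(1+\gamma)/2}\quad\text{for all }T>B. \tag{3}$$

### 4.3 The Sharp Threshold for Inference

**Theorem 3** (Minimax rate and threshold).

*(i) For $T\ge2$ and $1\le B\le T$,*
$$\inf\ \sup_{\mathcal M_\gamma}\mathbb E|\widehat V-V^*|\asymp T^{-1/2}+B^{-(1+\gamma)/2},$$
*where the infimum is over all algorithms with budget $B$ and all estimators.*

*(ii) If $B_T/T^{1/(1+\gamma)}\to\infty$, then Algorithm 1 with burn-in $\lfloor\min(B_T,T/\log T)\rfloor$ gives uniform Wald inference on $\mathcal M_\gamma\cap\{\sigma_*\ge s\}$. Moreover, $\widehat\tau_T-\sigma_*\to0$ in probability, uniformly.*

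*(iii) Otherwise, no algorithms with at most $B_T$ expected overrides, and in particular none with budget $B_T$, give uniform Wald inference, even on the smaller model $\mathcal M_\gamma(s)$.*

Part (iii) holds at every noise level, and it includes budgets equal to any constant multiple of $T^{1/(1+\gamma)}$. For the polynomial schedules common in practice, we obtain the following.

**Corollary 1** (The critical clipping exponent). *Let $0<\alpha<1$.*

*(i) If $\alpha<\gamma/(1+\gamma)$, then under EG with $\epsilon_t=t^{-\alpha}$, the sample mean and standard deviation of the scores (1) give uniform Wald inference on $\mathcal M_\gamma\cap\{\sigma_*\ge s\}$.*

*(ii) If $\alpha\ge\gamma/(1+\gamma)$, no estimator does so. The same is true under UCB with bounded $c_t$ and any clipping rule that intervenes $O(T^{1-\alpha})$ times in expectation, uniformly on $\mathcal M_\gamma$.*

*(iii) If $\alpha>\gamma/(1+\gamma)$, then under either algorithm, any interval whose length is uniformly $O_p(T^{-1/2})$ has worst-case coverage over $\mathcal M_\gamma$ tending to zero.*

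The condition $tp_t^2\to\infty$ corresponds to $\alpha<1/2$. When $\gamma<1$, it admits schedules covered by part (iii), so the pointwise theorem of Shen et al. (2024) has no uniform version under that condition. When $\gamma>1$, part (i) allows polynomially less exploration.

## 5 Examples with Continuous Contexts

Let $x=(1,z)$, where $z$ is supported on a convex body $\mathcal K\subset\mathbb R^{d-1}$ and has a density there between two positive constants. Let $\mathcal C$ consist of the instances with this context law that satisfy Assumption 4.1 and $\|\beta(1)-\beta(0)\|\ge1$. These obey the margin condition with $\gamma=1$. The largest probability of a cap of depth $h$ is
$$v(h)=\sup_{\|u\|=1}\Pr\Big\{u^\top z\ge\max_{z'\in\mathcal K}u^\top z'-h\Big\}.$$

**Theorem 4** (Convex supports). *With constants that may also depend on the context law, the data from Algorithm 1 with $C\le B\le T/2$ satisfy*
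$$\inf_{\widehat V}\sup_{\mathcal C}\mathbb E|\widehat V-V^*|\asymp T^{-1/2}+B^{-1/2}v(B^{-1/2}).$$
*The estimator $\widehat V_T$ attains this rate. If the second term is $o(T^{-1/2})$ and $B=o(T)$, then Algorithm 1 gives uniform Wald inference on $\mathcal C\cap\{\sigma_*\ge s\}$.*

| Support | $v(h)$ | Error | Burn-in for root-$T$ accuracy |
|---|---|---|---|
| Cube | $h$ | $T^{-1/2}+B^{-1}$ | $T^{1/2}$ |
| Ball | $h^{d/2}$ | $T^{-1/2}+B^{-(d+2)/4}$ | $T^{2/(d+2)}$ |

The greedy rule repairs its own errors unless it abandons an action altogether, and it is likely to do that only when the action is optimal on a thin cap. On a ball, additional covariates make such caps less probable and so lower the exponent. Curvature of the *action set* is known to help in a different problem, Bayesian incentivized exploration (Schiffer and Sellke, 2025).

## 6 Discussion

### 6.1 Regret under an Exploration Budget

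Lee and Oh (2025) asked about the trade-off between infrequent exploration and minimax regret in linear bandits with fixed arms. Our lemmas answer the analogous question in the present model, up to logarithms.

**Corollary 2** (Regret and exploration). *For $T\ge2$ and $1\le B\le cT^{2/(2+\gamma)}$, with the infimum taken over algorithms with budget $B$,*
$$cTB^{-(1+\gamma)/2}\le\inf\sup_{\mathcal M_\gamma}\sum_{t\le T}\mathbb ER_t\le CTB^{-(1+\gamma)/2}(\log T)^{3+\gamma}.$$

### 6.2 Scope and Open Questions

Our impossibility results concern uniform validity and do not contradict limit theorems at a fixed instance. The dimension is fixed throughout. Thompson sampling is covered only through its total probability of exploration. The lower bound in Theorem 4 holds for every estimator, but only for data from Algorithm 1. Whether adaptive exploration can improve on it for a given convex support remains open.

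---

# Supplementary Material

## A Technical Proofs for Main Results

Write $e_t=e_t(a_t)$, $\phi(x,a)=((1-a)x,ax)\in\mathbb R^{2d}$ and $\phi_t=\phi(x_t,a_t)$. With $\theta=(\beta(0),\beta(1))$ and $Z_t=\sum_{i\le t}\phi_ie_i$, we have
$$G_t=\omega I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad \xi_t=G_t^{-1}(Z_t-\omega\theta).$$
We use the following standard facts.

**(F1)** Let $\phi_i$ be predictable and $e_i$ conditionally $\sigma$-subgaussian. Fix $U\succ0$ and put $\bar U=U+\sum_{i\le t}\phi_i\phi_i^\top$. With probability at least $1-\delta$,
$$Z_t^\top\bar U^{-1}Z_t\le\sigma^2\log(\det\bar U/\det U)+2\sigma^2\log(1/\delta)$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

**(F2)** Suppose a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $L^2$, has mean $\succeq mI$. Then its least eigenvalue is below $m/2$ with probability at most $D\exp\{-m/(8L^2)\}$ (Tropp, 2012).

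**(F3)** For nonnegative $Y_t$ and $\nu\ge1$, $\|\sum_t\mathbb E(Y_t\mid\mathcal H_{t-1})\|_\nu\le C_\nu\|\sum_tY_t\|_\nu$ (Burkholder et al., 1972).

**(F4)** If $Y\ge1$, then $\|\log Y\|_\nu\le\log\mathbb EY+C_\nu$, by Markov's inequality.

**(F5)** $\mathbb E\sup_{t\ge n}\|Z_t\|^2/t^2\le C/n$, by Doob's inequality on dyadic blocks.

### A.1 Proof of Lemma 4.1

Assume $\delta<1$. Generate the noise from independent lists, one for each pair $(a,v_j)$, and let $W_{aj}(n)$ be the sum of the first $n$ entries of that list. Suppressing the time index, let $n_{aj}$ count the pulls of $a$ at $v_j$, and put $\ell_{aj}=v_j^\top G(a)^{-1}v_j$. Then
$$\widehat\mu(v_j,a)-\mu(v_j,a)=\sum_{i=0}^dv_j^\top G(a)^{-1}v_i\,W_{ai}(n_{ai})-\omega v_j^\top G(a)^{-1}\beta(a). \tag{A.1}$$

**Step 1: A bound valid for every allocation.** We claim that
$$\|G(a)^{-1}v_j\|\le C\ell_{aj},\qquad \ell_{aj}\le(n_{aj}+\omega/5)^{-1}. \tag{A.2}$$
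The second inequality follows from $G(a)\succeq\omega I+n_{aj}v_jv_j^\top$ and $\|v_j\|^2\le5$.

For the first, we use the determinantal argument of Ben-Tal and Teboulle (1990). The matrix $G(a)$ is a nonnegative combination of the outer products of the integer vectors $v_i$ and $b_k$. By the Cauchy–Binet formula, its adjugate equals $\sum_\Xi w_\Xi u_\Xi u_\Xi^\top$. Here $\Xi$ ranges over selections of $d-1$ of those vectors, $w_\Xi\ge0$ is the product of their weights, and $u_\Xi\in\mathbb Z^d$ is their vector of cofactors. As $u_\Xi^\top v_j$ is an integer,
$$\Big\|\sum_\Xi w_\Xi u_\Xi u_\Xi^\top v_j\Big\|\le\max_\Xi\|u_\Xi\|\sum_\Xi w_\Xi(u_\Xi^\top v_j)^2 .$$
Dividing by $\det G(a)$ proves the claim, with $C$ depending only on $d$.

**Step 2: The common contexts.** By (A.2), there is $\eta>0$, depending only on $d$ and $\omega$, such that the sum in (A.1) is always at most $1/4$ in absolute value on the event
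$$E_0=\{|W_{aj}(n)|\le\eta(1+n)\text{ for all }a,j,n\}.$$
Set $q(s)=\Pr(E_0)$. The variable $\sup_n|W_{aj}(n)|/(1+n)$ is finite and scales with $s$, so $q(s)\to1$ as $s\to0$. Also $q(s)>0$ for every $s$. Indeed, each walk stays within $\eta$ of zero for its first $n'$ steps with positive probability. For large $n'$, the strong law shows that with probability at least $1/2$ its next $k$ increments sum to at most $\eta(n'+k)$ in absolute value, for all $k$.

On $E_0$, for $j\ge1$, we have $\widehat\mu(v_j,0)\ge-1/4$ and
$$\widehat\mu(v_j,1)+\bar c\sqrt{\ell_{1j}}\le-3/4+C\ell_{1j}+\bar c\sqrt{\ell_{1j}} .$$
The right side is below $-1/4$ once $n_{1j}$ reaches a constant integer $n^\circ$. Every further pull of action 1 at $v_j$ is then an override.

Let $E_1$ be the event that there are at most $B/\delta$ overrides, so that $\Pr(E_1)\ge1-\delta$. On $E_0\cap E_1$, at all times,
$$n_{1j}\le m:=n^\circ+\lceil B/\delta\rceil\qquad(1\le j\le d). \tag{A.3}$$

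**Step 3: Action 1 at the rare context.** By Kolmogorov's inequality, the event
$$E_2=\Big\{\sum_{j\ge1}\max_{n\le m}|W_{1j}(n)|\le C_\delta\sqrt m\Big\}$$
has probability at least $1-\delta$. Put $N=\lceil\omega\rceil+dm$, and suppose that $n=n_{10}\ge N$. By (A.3), the first diagonal entry of $G(1)$ is at most $2n$. Since $v_0=b_1$, this gives $1/(2n)\le\ell_{10}\le1/n$. On $E_0\cap E_1\cap E_2$, it follows from (A.1), (A.2) and $y\le0$ that
$$\widehat\mu(v_0,1)+\bar c\sqrt{\ell_{10}}\le\ell_{10}\{W_{10}(n)+C'_\delta\sqrt n\}+\bar c/\sqrt n .$$
With $A=C_\delta'+2\bar c+4$, we conclude that
$$W_{10}(n)\le-A\sqrt n\quad\Longrightarrow\quad\widehat\mu(v_0,1)+\bar c\sqrt{\ell_{10}}\le-2/\sqrt n. \tag{A.4}$$

Realize $W_{10}$ as a Brownian motion observed at the integers, and consider the events
$$\{W_{10}(u)\le-A\sqrt u\text{ for all real }u\in[2^kN,2^{k+1}N]\},\qquad k\ge0 .$$
By scaling, they have a common positive probability, and their joint law does not depend on $N$. Infinitely many of them therefore occur with positive probability. That probability is one, because the tail $\sigma$-field of Brownian motion is trivial. Hence there is $k_0$, independent of $N$, such that the event $E_3$ that one of them occurs with $k\le k_0$ has probability at least $1-\delta$. Put $K_0=2^{k_0+1}$.

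**Step 4: Action 0 at the rare context.** Let $t^\circ=\lfloor\delta N/p\rfloor$. By choosing $p_0$ small, we make $t^\circ/N$ as large as we wish. Each of the following then has probability at least $1-\delta$.

- Fewer than $N$ rare contexts arrive in the first $t^\circ$ rounds, by Markov's inequality.
- For every $t\ge t^\circ$, each common context has arrived at least $t/(3d)$ times, by Hoeffding's inequality and a union bound.
- $\sup_{t\ge t^\circ}\|Z_t\|/t\le C_\delta/\sqrt{t^\circ}$, by (F5).

Call their intersection $E_4$, and suppose that $E_4$ and (A.3) hold. If $n_{10}\ge N$ after $t$ rounds, then $t>t^\circ$. Thus $n_{0j}\ge t/(3d)-m\ge t/(4d)$ for $j\ge1$, and $G_t(0)\succeq ctI$. Since $\beta(0)=0$, for small enough $p_0$,
$$|\widehat\mu_t(v_0,0)|\le C_\delta/\sqrt{t^\circ}\le(K_0N)^{-1/2}. \tag{A.5}$$

**Step 5: Conclusion.** Work on $E_0\cap\dots\cap E_4$. By (A.4) and (A.5), every pull of action 1 at $v_0$ made while $n_{10}$ lies in the interval supplied by $E_3$ is an override. This interval contains more than $N>B/\delta$ integers, so $n_{10}$ cannot pass it. Therefore $N_T(1)\le K_0N+dm\le KB$ with probability at least $q(s)-6\delta$. Replacing $\delta$ by $\delta/6$ completes the proof. ∎

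### A.2 Proof of Theorem 1

**Step 1: Change of measure.** Let $\mathcal E=\{N_T(1)\le KB\}$. The $i$th reward from action 1 can be generated as $-b_2^\top x+Y_i$, where $x$ is the current context and the $Y_i$ are i.i.d. $\mathcal N(y,s^2)$. For any event $\mathcal A$ defined by the data, $\mathcal A\cap\mathcal E$ is determined by $Y_1,\dots,Y_{\lfloor KB\rfloor}$ and by independent variables whose law is free of $y$. The Neyman–Pearson lemma for a Gaussian shift gives
$$P_{p,y'}(\mathcal A)\ge\Phi\left[\Phi^{-1}\{P_{p,y}(\mathcal A\cap\mathcal E)\}-|y'-y|\sqrt{KB}/s\right]. \tag{A.6}$$

**Step 2: Several alternatives.** Take $K,p_0$ from Lemma 4.1, with $p_0\le1/2$, and let $n=\lceil1/\delta\rceil$. Set $h=\eta B^{-1/2}$ and $p=h^\gamma$, where $\eta>0$ satisfies
$$n\eta\le1/4,\qquad\eta^\gamma\le p_0,\qquad(n+1)\eta\sqrt K/s\le\delta .$$
The instances with $y\in\{-h,h,2h,\dots,nh\}$ belong to $\mathcal M_\gamma(s)$. Under $y=jh$, the value is $jph$. An interval shorter than $ph$ contains at most one of these $n$ values. Since $\Phi$ is 1-Lipschitz, (A.6) and Lemma 4.1 give
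$$\begin{aligned}\frac1n\sum_{j=1}^nP_{p,jh}(jph\notin\mathcal I)&\ge(1-1/n)\,P_{p,-h}(\mathcal E,\ |\mathcal I|<ph)-\delta\\&\ge q(s)-3\delta-P_{p,-h}(|\mathcal I|\ge ph).\end{aligned}$$
As $ph=\eta^{1+\gamma}B^{-(1+\gamma)/2}$, replacing $\delta$ by $\delta/3$ proves the theorem. ∎

### A.3 Proof of Lemma 4.2

Let $\phi_i^*=\phi\{x_i,\pi^*(x_i)\}$ and $G_t^*=bI+\sum_{i\le t}\phi_i^*\phi_i^{*\top}$. The sums defining $G_t$ and $G_t^*$ differ in $J_t$ terms, so
$$G_t\preceq G_t^*+(\omega+L^2J_t)I,\qquad G_t^*\preceq G_t+(b+L^2J_t)I .$$
Using $I\preceq G_t^*/b$ and $I\preceq G_t/\lambda_{\min}(G_t)$, we obtain, for a constant $C\ge1$,
$$(C\rho_t)^{-1}G_t^*\preceq G_t\preceq C\rho_tG_t^*. \tag{A.7}$$

Condition on all contexts. The matrix $G_t^*$ is then fixed, and the noise remains conditionally subgaussian. Apply (F1) for every integer $j\ge1$, with $U_j=\exp(-j)G_t^*$ and $\delta=\exp(-j-z)$. These bounds hold simultaneously with probability at least $1-\exp(-z)$.

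For $j=\lceil\log(C\rho_t)\rceil$, (A.7) gives $U_j\preceq G_t$, and hence
$$\bar U_j\preceq2G_t\preceq2C\rho_t\exp(j)\,U_j .$$
Thus $Z_t^\top G_t^{-1}Z_t\le C'(\log\rho_t+z)$. Finally, $Q_t\le2Z_t^\top G_t^{-1}Z_t+2\omega\|\theta\|^2$ and $\log\rho_t\ge1$. ∎

### A.4 Proof of Theorem 2

We use Lemma 4.2 with $b=B$, and Lemma A.1, which is proved in Section A.9. Put $t_*=B/p\ge B$.

**Step 1: The burn-in.** Let $\Lambda=1+B/\lambda_{\min}(G_B)$. By (F2), $\Lambda\le1+4/\lambda$ outside an event of probability at most $2d\exp(-cB)$. Since $\Lambda\le1+B/\omega$ always, $\|\Lambda\|_\nu\le C_\nu$.

Set $n_t=3+\mathbb EJ_t/B$, which is nondecreasing. For $t\ge B$, we have $\rho_t\le(3+J_t/B)\Lambda$. Lemma 4.2 and (F4) therefore give
$$\|\log\rho_t\|_\nu+\|Q_t\|_\nu\le C_\nu\log n_t. \tag{A.8}$$

**Step 2: The number of mistakes.** For $t\ge B$, a mistake in round $t+1$ requires
$$|\Delta(x_{t+1})|\le\sqrt2L\|\xi_t\|\le B^{-1/2}D_t,\qquad D_t=1+L\sqrt{2\Lambda Q_t}.$$
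By (2),
$$\Pr\{a_{t+1}\ne\pi^*(x_{t+1})\mid\mathcal H_t\}\le pD_t^\gamma,\qquad R_{t+1}\le pB^{-1/2}D_t^{1+\gamma}. \tag{A.9}$$
By (A.8) and Hölder's inequality, $\|D_t\|_\nu\le C_\nu\sqrt{\log n_t}$. Summing the first inequality in (A.9), and using $J_B\le B$, gives
$$n_t\le4+C(t/t_*)(\log n_t)^{\gamma/2}\le C(1+t/t_*)\sqrt{n_t}.$$
Consequently,
$$\log n_t\le C\log(3+t/t_*). \tag{A.10}$$
The second inequality in (A.9) now proves $\|\bar R_k\|_\nu\le C_\nu pB^{-1/2}$ for every $k$ with $t_k\le t_*$, including $k=0$.

**Step 3: Growth of the determinant.** For $n\ge B$, let $\Gamma_n=\log(\det G_{4n}/\det G_n)$. By (A.7),
$$0\le\Gamma_n\le C\left\{\log\rho_n+\log\rho_{4n}+\log\mathrm{tr}(G_n^{*-1}G_{4n}^*)\right\}.$$
The $\phi_i^*$ are i.i.d. The Sherman–Morrison formula and exchangeability give
$$\mathbb E\,\phi_{n+1}^{*\top}G_n^{*-1}\phi_{n+1}^*\le(1+L^2)\,\mathbb E\,\phi_{n+1}^{*\top}G_{n+1}^{*-1}\phi_{n+1}^*\le\frac{2d(1+L^2)}{n+1}.$$
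Hence $\mathbb E\,\mathrm{tr}(G_n^{*-1}G_{4n}^*)\le2d+6d(1+L^2)$. By (F4), (A.8) and (A.10),
$$\|\Gamma_n\|_\nu\le C_\nu\log(3+n/t_*).$$

**Step 4: The later blocks.** For $k\ge1$, let $X_k$ be the variable $X$ of Lemma A.1 with $n=t_{k-1}$. That lemma and Steps 1–3 give
$$\|X_k\|_\nu\le C_\nu t_k^{-1}\log^2(3+t_k/t_*). \tag{A.11}$$
If $t_k>t_*$, apply the lemma with $u=B^{-1/2}(t_*/t_k)^{1/2}$. Then $F(u)\le p$ and $1/(t_ku)=pu$, so
$$\|\bar R_k\|_\nu\le\|\bar R_{k-1}\|_\nu+C_\nu\,pB^{-1/2}(t_*/t_k)^{1/2}\log^2(3+t_k/t_*).$$
Because $t_k$ doubles, these increments sum to at most $C_\nu pB^{-1/2}$. This proves the first claim.

On $\mathcal M_\gamma$, condition (2) holds with $p=\min(1,MB^{-\gamma/2})$. The blocks that meet $(B,T]$ have total length at most $2T$, which gives (3). ∎

### A.5 Proof of Theorem 3

**Step 1: Part (i).** Run Algorithm 1 with burn-in $\lfloor\min(B,T/2)\rfloor$. The variables $r_t-V^*+R_t$ are martingale differences with bounded variance, so (3) gives the upper bound.

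For the lower bound, take $s=\sigma$ and $\delta=q(s)/2$. Applying Theorem 1 to the interval $\widehat V\pm c_\delta B^{-(1+\gamma)/2}/3$ gives the term $B^{-(1+\gamma)/2}$. For the term $T^{-1/2}$, take any $P_{p,y}\in\mathcal M_\gamma(s)$ and add $\min(s,1/4)/\sqrt T$ to both intercepts. The value changes by that amount. Under any algorithm, the Kullback–Leibler divergence between the two data laws is at most $1/2$, so Le Cam's two-point bound applies.

**Step 2: Part (ii).** Let $B$ denote the stated burn-in. Then $B=o(T)$, and (3) is $o(\sqrt T)$. Moreover,
$$\mathbb E(r_t-r_t^*)^2\le C\Pr\{a_t\ne\pi^*(x_t)\}\le C\{F(u)+\mathbb ER_t/u\}.$$
With $u=B^{-1/2}$, the sum over $B<t\le T$ is at most $CTB^{-\gamma/2}=o(T)$. Lemma A.2 completes this part.

**Step 3: Part (iii).** Suppose uniform Wald inference holds. Pass to a subsequence on which $B_T\le C_0T^{1/(1+\gamma)}$. Write $q=q(s)$, and take $K$ from Lemma 4.1 with $\delta=q/4$. For a constant $A>0$, set
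$$h=AT^{-1/(2+2\gamma)},\qquad p=h^\gamma,\qquad\mathcal A=\{\widehat V_T\le ph/2\}.$$
For large $T$, we have $p\le p_0$, and both $P_{p,-h}$ and $P_{p,h}$ lie in $\mathcal M_\gamma(s)$. Their values are $0$ and $ph=A^{1+\gamma}/\sqrt T$. Uniform Wald inference implies
$$P_{p,-h}(\mathcal A)\ge\Phi\{A^{1+\gamma}/(2\tau)\}-o(1),\qquad P_{p,h}(\mathcal A)\le\Phi\{-A^{1+\gamma}/(2\tau)\}+o(1).$$
For large $A$, the first inequality and Lemma 4.1 give $P_{p,-h}(\mathcal A\cap\mathcal E)\ge q/2$ eventually. Then (A.6) and the second inequality yield
$$-A^{1+\gamma}/(2\tau)\ge\Phi^{-1}(q/2)-2A\sqrt{KC_0}/s .$$
Since $\gamma>0$, this is false for large $A$. ∎

### A.6 Proof of Corollary 1

Both algorithms make $O(T^{1-\alpha})$ overrides in expectation, with $\bar c=\sup_tc_t$ for UCB. Part (ii) follows from Theorem 3(iii). Part (iii) follows from Theorem 1 by letting $T\to\infty$, then $\delta\to0$, and then $s\to0$.

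For part (i), apply (F2) to the rounds decided by a coin. This gives $\lambda_{\min}(G_t)\ge ct^{1-\alpha}$ outside an event of probability at most $2d\exp(-ct^{1-\alpha})$. By Lemma 4.2 with $b=1$ and $G_t\succeq\omega I$,
$$(\mathbb E\|\xi_{t-1}\|^\nu)^{1/\nu}\le C_\nu h_t,\qquad h_t=\{t^{\alpha-1}\log(3t)\}^{1/2}.$$
Let $r_t^g$ be the reward that the greedy action would receive. Then
$$\psi_t-r_t^g=\left[\frac{\mathbb I\{a_t=\widehat\pi_t(x_t)\}}{1-\epsilon_t/2}-1\right](r_t^g-\widehat m_t)$$
has conditional mean zero and second moment at most $C\epsilon_t$. As in (A.9), the margin condition now gives
$$\mathbb E|\mathbb E(\psi_t\mid\mathcal H_{t-1})-V^*|\le Ch_t^{1+\gamma},\qquad\mathbb E(\psi_t-r_t^*)^2\le C(\epsilon_t+h_t^\gamma).$$
Since $(1-\alpha)(1+\gamma)>1$, the hypotheses of Lemma A.2 hold. ∎

### A.7 Proof of Theorem 4

Put $\varepsilon=B^{-1/2}$, and identify $x$ with $z$.

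**Step 1: Convexity.** Let $f$ be affine, with maximum $h$ on a convex body $\mathcal K'\subseteq\mathcal K$. Shrinking toward a maximizer shows that, within $\mathcal K'$,
$$\mathrm{vol}\{f\ge h-Au\}\le A^{d}\,\mathrm{vol}\{f\ge h-u\}\qquad(A\ge1,\ u>0). \tag{A.12}$$
In particular, $v(Au)\le CA^dv(u)$. If $\max f=\max|f|=1$ on $\mathcal K'$, take $u=1-\eta$ and $Au=1+\eta$ in (A.12). This gives
$$\mathrm{vol}\{z\in\mathcal K':|f(z)|<\eta\}\le2d\eta\,\mathrm{vol}(\mathcal K'). \tag{A.13}$$

We record two consequences. First, $\max_{\mathcal K}|\Delta|\ge\sqrt\lambda$ on $\mathcal C$, so $F(u)\le Cu$. Second, let $w:\mathcal K'\to[0,1]$ satisfy $\int w\,dP_{\mathcal X}\ge P_{\mathcal X}(\mathcal K')/2$. Choosing $\eta$ so that the set in (A.13) carries at most a quarter of the mass of $\mathcal K'$, we find that every affine $f$ satisfies
$$\int_{\mathcal K'}w|f|^j\,dP_{\mathcal X}\ge c\,P_{\mathcal X}(\mathcal K')\max_{\mathcal K'}|f|^j,\qquad j=1,2. \tag{A.14}$$

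**Step 2: Thin regions.** Fix an action $a$ that is optimal with positive probability. Let $\mathcal K_a$ be the closure of the convex region where it is optimal, let $P_a$ be its probability, and let $h_a=\max_{\mathcal K_a}|\Delta|$.

We have $P_a\le Cv(h_a)$. Indeed, if the gradient of $\Delta$ in $z$ has norm at least $\sqrt\lambda/(4L)$, then $\mathcal K_a$ is a cap of depth at most $Ch_a$. Otherwise $\Delta$ has constant sign, so $h_a\ge\sqrt\lambda$ and $v(h_a)\ge c$.

Let $\bar R_{k,a}$ be the part of $\bar R_k$ incurred on $\mathcal K_a$. Then
$$\bar R_{k,a}\le h_aP_a\le Ch_av(h_a). \tag{A.15}$$
If $h_a\le\varepsilon$, this is at most $C\varepsilon v(\varepsilon)$.

**Step 3: Thick regions.** Suppose $h_a>\varepsilon$. Apply (A.12) to whichever of $\pm\Delta$ is nonnegative on $\mathcal K_a$. For $u\ge\varepsilon$, this gives
$$F(u)\le C(1+u/h_a)^dP_a\le CP_a(u/\varepsilon)^d .$$
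Theorem 2, with exponent $d$ and $p=\min(1,CP_a)$, yields $\|\bar R_k\|_{d+1}\le CP_a\varepsilon$.

Let $w_k(x)$ be the fraction of rounds $t$ in block $k$ with $\widehat\pi_t(x)=a$. Call the block *good* if $\int_{\mathcal K_a}w_k\,dP_{\mathcal X}\ge P_a/2$.

If block $k$ is not good, then (A.14) with $w=1-w_k$ gives $\bar R_k\ge cP_ah_a$. By Markov's inequality, this has probability at most $C(\varepsilon/h_a)^{d+1}$. By (A.15), the contribution of this event to $\mathbb E\bar R_{k+1,a}$ is at most
$$Ch_av(h_a)(\varepsilon/h_a)^{d+1}\le C\varepsilon v(\varepsilon).$$

If block $k$ is good, then (A.14) with $w=w_k$ gives
$$\int_{\mathcal K_a}\{\phi(x,a)^\top\xi\}^2dP_{\mathcal X}\le C\xi^\top\bar H\xi\quad\text{for all }\xi,$$
where $\bar H$ is as in Lemma A.1 with $n=t_k$. Integrating (A.16) over $\mathcal K_a$ gives $\bar R_{k+1,a}\le uF(u)+CX_{k+1}/u$. Take $u=t_k^{-1/3}$, and use (A.11) and $F(u)\le Cu$. Combining the two cases with Step 2,
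$$\mathbb E\bar R_{k+1}\le C\{\varepsilon v(\varepsilon)+t_k^{-2/3}\log^2(3+t_k)\}.$$

Theorem 2 with $\gamma=1$ also gives $\mathbb E\bar R_0\le C/B$. Hence
$$\sum_{t=B+1}^T\mathbb ER_t\le C\{T\varepsilon v(\varepsilon)+T^{1/3}\log^2T\}.$$
The upper bound and the inference claim follow as in Steps 1 and 2 of Section A.5.

**Step 4: The lower bound.** Choose a unit vector $u$ whose cap of depth $\varepsilon$ has probability at least $v(\varepsilon)/2$. Take $\mathcal N(0,\sigma^2)$ noise, $\beta(0)=0$, and
$$\mu(x,1)=y+u^\top z-\max_{z'\in\mathcal K}u^\top z' .$$
For $|y|\le1$, this instance lies in $\mathcal C$. Its value is zero at $y=-A\varepsilon$, and it is some $V'\ge\varepsilon v(\varepsilon)/2$ at $y=2\varepsilon$.

Consider the auxiliary algorithm that always plays action 0 after the burn-in. For large $B$, (F2) and a union bound show that $G_B(1)\succeq cBI$ and $G_t(0)\succeq ctI$ for all $t\ge B$, with probability at least $3/4$. By (F5), there is then a constant $A$, not depending on $y$, such that with probability at least $1/2$ both ridge estimators have error at most $A\varepsilon/(3L)$ at all times $t\ge B$.

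Take $B\ge\max(A^2,4)$. When $y=-A\varepsilon$, the greedy action on this event is always 0, so Algorithm 1 coincides with the auxiliary algorithm. Thus $\Pr\{N_T(1)\le B\}\ge1/2$.

The argument for (A.6) applies with $K=1$. Either $\Pr(\widehat V>V'/2)\ge1/4$ at $y=-A\varepsilon$, or
$$\Pr(\widehat V\le V'/2)\ge\Phi\{\Phi^{-1}(1/4)-(A+2)/\sigma\}\quad\text{at }y=2\varepsilon .$$
In both cases the worst-case error is at least $c\varepsilon v(\varepsilon)$. The term $T^{-1/2}$ follows by shifting both intercepts of the instance $\beta(0)=0$, $\beta(1)=b_2$, as in Section A.5. ∎

### A.8 Proof of Corollary 2

**Step 1: The lower bound.** Take $h$ and $p$ as in Section A.2, with $\delta=q(s)/4$. Lemma 4.1 and (A.6) give $P_{p,h}(\mathcal E)\ge q(s)/2$. If the constant in $B\le cT^{2/(2+\gamma)}$ is small, then $pT\ge\max\{4KB,16/q(s)\}$. By Chebyshev's inequality, at least $pT/2$ rare contexts arrive with probability at least $1-q(s)/4$. On the intersection with $\mathcal E$, at least $pT/4$ of them receive the wrong action. The expected regret is therefore at least $q(s)phT/16$.

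**Step 2: The upper bound.** Run UCB with multiplier $c_T=C\sqrt{\log T}$ for $2n$ rounds, and play greedily afterwards. By Lemma 4.2 with $b=1$, we have $Q_t\le c_T^2$ for all $0\le t\le T$ with probability at least $1-1/T$.

On this event, every UCB round that is a mistake or an exploration satisfies
$$|\Delta(x_t)|\le2c_T\widehat\sigma_{t-1}(x_t,a_t).$$
For a mistake, this is the usual optimism bound. If $a_t$ is optimal but not greedy, then it has the larger of the two widths, and $|\Delta(x_t)|$ is at most the sum of the two estimation errors.

By the determinant identity in the proof of Lemma A.1, $\sum_{t\le T}\widehat\sigma_{t-1}(x_t,a_t)^2\le C\log T$. Split the rounds according to whether $|\Delta(x_t)|\le u=n^{-1/(2+\gamma)}$. The expected number of explorations is at most
$$2nF(u)+Cu^{-2}\log^2T\le C_1n^{2/(2+\gamma)}\log^2T .$$
Similarly, the expected regret of the UCB phase is at most $Cn^{1/(2+\gamma)}\log^2T$.

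Now apply Lemma A.1 to successive doubling blocks, with $u=(2^kn)^{-1/(2+\gamma)}$ and the crude bounds $\|Q_t\|_2,\Gamma\le C\log T$. The increments decay geometrically, so every later block has expected average regret at most $Cn^{-(1+\gamma)/(2+\gamma)}\log^2T$. Choose $n=\lfloor\{B/(C_1\log^2T)\}^{1+\gamma/2}\rfloor$. If this is zero, the claimed bound is at least of order $T$, and purely greedy play suffices. ∎

### A.9 Auxiliary Lemmas

The first lemma compares the greedy policy with its own past. Lee and Oh (2025) used a related decomposition for a fixed optimal arm, and the recursion for $Q_t$ goes back to Lai and Wei (1982).

**Lemma A.1.** *Suppose Assumption 4.1 holds. Let $\mathcal T=(n,2n]$ and $\mathcal T'=(2n,4n]$ be sets of rounds. Suppose that $a_i=\pi_i(x_i)$ on $\mathcal T$, for policies $\pi_i$ determined by $\mathcal H_{i-1}$, and that the algorithm is greedy on $\mathcal T'$. Define*
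$$H_t=\mathbb E(\phi_t\phi_t^\top\mid\mathcal H_{t-1}),\qquad\bar H=\frac1n\sum_{i\in\mathcal T}H_i,\qquad X=\frac1{2n}\sum_{t\in\mathcal T'}\xi_{t-1}^\top(\bar H+H_t)\xi_{t-1}.$$
*Then, for every $u>0$,*
$$\frac1{2n}\sum_{t\in\mathcal T'}R_t\le\frac1n\sum_{i\in\mathcal T}R_i+uF(u)+\frac{2X}u .$$
*Moreover, with $\Gamma=\log(\det G_{4n}/\det G_n)$,*
$$\|X\|_\nu\le\frac{C_\nu}n\Big(1+\max_{n\le t\le4n}\|Q_t\|_{2\nu}\Big)(1+\|\Gamma\|_{2\nu}).$$

**Proof.** If $\widehat\pi_t(x)\ne\pi^*(x)$, then $|\Delta(x)|$ is at most the sum of the absolute estimation errors of the two actions. Since $|\Delta|\le\Delta^2/u$ when $|\Delta|>u$, at every $x$ we have
$$|\Delta|\,\mathbb I\{\widehat\pi_t\ne\pi^*\}\le u\,\mathbb I\{|\Delta|\le u\}+\frac2u\left[\{\phi(x,\pi^*)^\top\xi_{t-1}\}^2+\{\phi(x,\widehat\pi_t)^\top\xi_{t-1}\}^2\right]. \tag{A.16}$$
Fix $i\in\mathcal T$ and $t\in\mathcal T'$. Use (A.16) where $\pi_i(x)=\pi^*(x)$, and use the bound $|\Delta(x)|$ elsewhere. Integration gives
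$$R_t\le R_i+uF(u)+\frac2u\,\xi_{t-1}^\top(H_i+H_t)\xi_{t-1}.$$
Averaging over $i$ and $t$ proves the first claim.

For the second, let $w_t=\phi_t^\top G_{t-1}^{-1}\phi_t\le L^2/\omega$. The identity $\det G_t=(1+w_t)\det G_{t-1}$ gives $\sum_{n<t\le4n}w_t\le C\Gamma$. For $t\in\mathcal T'$, monotonicity of $G_t$ gives
$$\xi_{t-1}^\top\bar H\xi_{t-1}\le Q_{t-1}\,\mathrm{tr}(G_{t-1}^{-1}\bar H)\le\frac{Q_{t-1}}n\sum_{i\in\mathcal T}\mathbb E(w_i\mid\mathcal H_{i-1}).$$
Hölder's inequality and (F3) bound this part of $X$ as required.

Next put $g_t=\phi_t^\top\xi_{t-1}$, so that $\xi_{t-1}^\top H_t\xi_{t-1}=\mathbb E(g_t^2\mid\mathcal H_{t-1})$. By (F3) and the boundedness of $w_t$, it suffices to bound $Y=\sum_{\mathcal T'}g_t^2/(1+w_t)$. The Sherman–Morrison formula gives
$$Q_t-Q_{t-1}=\frac{2g_te_t+w_te_t^2-g_t^2}{1+w_t}.$$
Therefore
$$Y\le Q_{2n}+2\sum_{\mathcal T'}\frac{g_te_t}{1+w_t}+\sum_{\mathcal T'}w_te_t^2 .$$
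The subgaussian exponential supermartingale with parameter $1/(2\sigma^2)$ bounds the middle term by $Y/2+4\sigma^2z$, with probability at least $1-\exp(-z)$. For a small constant $c$, we also have $\mathbb E\{\exp(cw_te_t^2)\mid\mathcal H_{t-1},x_t,a_t\}\le\exp(Cw_t)$. So the last term is at most $C(\Gamma+z)$ with probability at least $1-\exp(-z)$. Integrating these tails gives $\|Y\|_\nu\le C_\nu(1+\|Q_{2n}\|_\nu+\|\Gamma\|_\nu)$. ∎

**Lemma A.2.** *Let $\psi_t$, $B<t\le T$, be adapted scores, where $B=o(T)$. Suppose that, uniformly over a set of instances satisfying Assumption 4.1 and $\sigma_*\ge s$,*
$$\sum_t\mathbb E|\mathbb E(\psi_t\mid\mathcal H_{t-1})-V^*|=o(\sqrt T),\qquad\sum_t\mathbb E(\psi_t-r_t^*)^2=o(T).$$
*Then the sample mean and standard deviation of the scores give uniform Wald inference, and the standard deviation is uniformly consistent for $\sigma_*$.*

**Proof.** Add the unobserved past noises to $\mathcal H_t$, which changes none of the conditional means. Split $\sum_t(\psi_t-r_t^*)$ into its predictable and martingale parts. The two hypotheses show that both are uniformly $o_p(\sqrt T)$.

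The sample standard deviations of $(\psi_t)$ and $(r_t^*)$ differ by at most a constant times the root mean square of $\psi_t-r_t^*$, which is uniformly $o_p(1)$. The $r_t^*$ are i.i.d., with uniformly bounded fourth moments and variance at least $s^2$. The Berry–Esseen theorem and Chebyshev's inequality complete the proof. ∎
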